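\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\Ext}{\operatorname{Ext}^1}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\coker}{\operatorname{coker}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gK}{\mathcal{K}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\gO}{\mathcal{O}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gQ}{\mathcal{Q}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gY}{\mathcal{Y}}
\newcommand{\gZ}{\mathcal{Z}}

\begin{document}

\title{\LARGE Assignment of the closed-loop Jordan structure\\ by low-order output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
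\maketitle

\begin{abstract}
We study which closed-loop Jordan structures can be assigned by dynamic output feedback when neither the plant nor the eigenvalues are assumed to be generic. Consider a real, minimal, strictly proper plant with $n$ states, $p$ independent outputs, controllability index $\mu$ and observability index $\nu$. A compensator of order $\mu-1$ places its poles (Brasch and Pearson), and one of order $p(\mu-1)$ assigns any invariant polynomials whose degrees satisfy certain inequalities (Rosenbrock and Hayton). We prove that the order is governed by the number of invariant polynomials, and not by the number of outputs. Any $k\le p$ real invariant polynomials of total degree $n+q$ that satisfy the first $k-1$ Rosenbrock--Hayton inequalities are assigned by a real compensator of order $q$, provided that $q\ge k\mu-1$. If consecutive degrees differ by at least $\mu$, then $q\ge k(\mu-1)$ suffices. Conversely, if all the observability indices and all the degrees are at least $\mu$, and the roots are real, then the same inequalities and $q\ge k(\mu-1)$ are necessary for some plant with the given indices. In this range the worst-case problem is thus solved up to $k-1$ compensator states, and exactly for separated degrees. As an application, for every $h\ge\mu+\nu$, order $\mu\lceil n/(h-\mu)\rceil-1$ suffices for deadbeat control in $h$ steps, and for a diagonalizable closed loop with spectrum contained in any set of $h$ real numbers.
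\end{abstract}

\section{Introduction}

The freedom offered by state feedback in a linear time invariant system has two classical descriptions. Rosenbrock's theorem \cite{Rosenbrock} characterizes the assignable invariant polynomials, and hence the assignable Jordan forms, by inequalities between their degrees and the controllability indices. Moore's theorem \cite{Moore} characterizes the assignable eigenvectors by means of the kernels of the matrices $[\,A-\lambda I\;\;B\,]$.

Padula, Ferrante and Ntogramatzidis \cite{PFN} asked whether some choices of the eigenvalues are ``bad'', in the sense that the corresponding eigenvectors span a smaller space than expected. They proved that for a reachable pair there are none. They deduced that the least number of distinct eigenvalues of a diagonalizable closed loop is the controllability index $\mu$, which is also the least settling time of a deadbeat state feedback.

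When only an output is measured, the state feedback is replaced by a dynamic compensator, and the same question becomes one about its order. How many states must the compensator have for a prescribed Jordan structure to be assignable, with no bad choice of the eigenvalues or of the plant? Two classical theorems apply to every minimal plant. Brasch and Pearson \cite{BP} showed that order $\mu-1$ suffices to assign the characteristic polynomial. Rosenbrock and Hayton \cite{RH} studied the assignment of all the invariant polynomials, under the name of the \emph{general problem of pole assignment}. Let the plant have $n$ states and observability indices $\nu_1\ge\dots\ge\nu_p$, and let $d_1\ge d_2\ge\cdots$ be the desired degrees. In one of its two dual forms, their theorem provides a compensator of order $p(\mu-1)$ whenever
\begin{equation}\label{eq:RH}
\sum_{j=1}^{i}d_j\ \ge\ \sum_{j=1}^{i}(\nu_j+\mu-1)
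\end{equation}
holds for $i=1,\dots,p$, with equality for $i=p$. The problem was taken up again in \cite{Koussiouris,ZK}; see also the survey \cite{Loiseau}. Another line of research assumes that the plant is generic. This is done in \cite{DM} for the invariant polynomials, and in \cite{Wang,LK,RW} for the characteristic polynomial, for which lower orders are then possible.

The two classical orders differ by the factor $p$. Asking for just two Jordan blocks at one eigenvalue, rather than one, raises the order that they guarantee from $\mu-1$ to $p(\mu-1)$. The aim of this paper is to show that the true cost is about $\mu$ states for each invariant polynomial, however many outputs there are. We prove (Theorem~\ref{th:main}) that, for every real, minimal, strictly proper plant, a real list of invariant polynomials is assignable if, for some $k\le p$, (\ref{eq:RH}) holds for $i<k$ and
\begin{equation}\label{eq:total}
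\sum_{j=1}^{k}d_j\ \ge\ n+k(\mu-1)+\tau ,
\end{equation}
with $\tau=k-1$. One may take $\tau=0$ when $k=p$, or when consecutive degrees among $d_1,\dots,d_k$ differ by at least $\mu$. The cases $k=1$ and $k=p$ give back the two classical theorems. To our knowledge, the range between them is new.

These conditions are close to the best that can be stated in terms of $\mu,\nu_1,\dots,\nu_p$. If $\mu\le\nu_p$, then for every list with real roots there is a plant with these indices for which the conditions with $\tau=0$ are necessary (Theorem~\ref{th:nec}). Under these two assumptions the answer is therefore exact for separated degrees, and at most $k-1$ states remain undecided otherwise. An example shows that $\tau$ cannot always be omitted. The necessity is meant in the worst case: an individual plant may admit a smaller compensator.

As a consequence, we obtain an output feedback counterpart of the result of \cite{PFN} on the number of distinct eigenvalues. For $h\ge\mu+\nu_1$, order $\mu\lceil n/(h-\mu)\rceil-1$ suffices for a diagonalizable closed loop with spectrum in any $h$ given real numbers, and also for deadbeat control in $h$ steps. When $\mu\le\nu_p$, some plants require order $(\mu-1)\lceil n/(h-\mu+1)\rceil$ for the latter task.

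The natural approach is to reduce the plant to $k$ outputs by static feedback, as is done in \cite{BP} for $k=1$, and then to apply \cite{RH}. The difficulty is that the observability indices of the reduced plant may remain unbalanced for every static gain. Our main step is to show that they can be balanced by using, in addition, Moore's eigenvectors from only $k-1$ polynomial families (Theorem~\ref{th:bal}). The compensator states that generate these families are then used a second time, to assign the invariant polynomials. We work with the vector bundles of Martin and Hermann \cite{MH}. Lemma~\ref{lem:static} is modelled on the Grauert--M\"ulich argument \cite{GM}, and the last step of the main proof adapts the idea of perturbing a degenerate compensator \cite{Wang,LK,RW}.

{\bf Notation:} The space of real polynomials in $s$ of degree at most $a$ is denoted by $\Pi_a$, with $\Pi_a=0$ for $a<0$. It is identified with the space of binary forms of degree $a$. Duals are marked by $^*$, and $x_+=\max\{x,0\}$. A bilinear form on $Y\times Z$, or a linear map from $Y$ to $Z$, has \emph{full rank} if its rank is $\min\{\dim Y,\dim Z\}$.

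\section{Geometric preliminaries}

We consider the real plant
\[
\Sigma:\qquad \mathcal{D}x=Ax+Bu,\qquad y=Cx,
\]
with $x\in\real^n$, $u\in\real^m$ and $y\in\real^p$, where $\mathcal{D}$ is the time derivative or the unit shift. Throughout, $\Sigma$ is reachable and observable, and $\rank C=p$. Its controllability indices are $\mu=\mu_1\ge\dots\ge\mu_m\ge0$ and its observability indices are $\nu_1\ge\dots\ge\nu_p\ge1$. Both sequences have sum $n$.

A \emph{compensator of order $q$} is a real system $\mathcal{D}x_c=A_cx_c+B_cy$, $u=C_cx_c+D_cy$, with $x_c\in\real^q$. It need not be minimal. The closed-loop matrix is
\[
\hat A=\begin{bmatrix}A+BD_cC&BC_c\\ B_cC&A_c\end{bmatrix}.
\]
A \emph{list} is a sequence $\varphi=(\varphi_1,\varphi_2,\dots)$ of real monic polynomials, eventually equal to $1$, in which $\varphi_{j+1}$ divides $\varphi_j$. We write $d_j=\deg\varphi_j$ and $\gT=\bigoplus_j\real[s]/(\varphi_j)$. The list is \emph{assignable} if, for some compensator, its nonconstant entries are the nonconstant invariant polynomials of $\hat A$. The order of that compensator is necessarily $\sum_jd_j-n$.

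We use coherent sheaves on the projective line over $\real$, and we regard $\gT$ as a torsion sheaf supported away from infinity. The phrase ``at every point'' includes the complex points and infinity. The space of global sections of $\gF$ is $H^0(\gF)=\Hom(\gO,\gF)$. The following facts are standard; for the first two see \cite{Hartshorne}.

\begin{itemize}
\item[(F1)] Every vector bundle is a direct sum $\bigoplus_j\gO(\delta_j)$. We call the $\delta_j$ its \emph{degrees}, and we call the bundle \emph{balanced} if they differ by at most one. Moreover, $\Hom(\gO(a),\gO(b))=\Pi_{b-a}$ and $\Ext(\gO(a),\gO(b))=\Pi_{a-b-2}^*$. Polynomials act on the latter spaces by the transpose of multiplication.
\item[(F2)] $\operatorname{Ext}^2$ always vanishes, and so does $\Ext(\gF,\gT)$ when $\gF$ is a bundle. We write compositions of maps with extension classes as products. The connecting maps of an exact sequence $0\to\gE\to\gF\to\gG\to0$ are products with its class $\zeta\in\Ext(\gG,\gE)$. In particular, a map $\psi$ into $\gG$ lifts to $\gF$ if and only if $\zeta\psi=0$.
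\item[(F3)] The ideal generated by binary forms of degree at most $c$ with no common zero contains all the forms of degree at least $2c-1$. This follows from Sylvester's resultant theorem, applied to two coprime forms of degree $c$ in the ideal.
\item[(F4)] Let $M$ and $M'$ be matrices of the same size, and let $\rho$ be the rank of the bilinear form that $M'$ induces on $\ker M\times\ker M^\top$. A Schur complement shows that $\rank(M+\varepsilon M')\ge\rank M+\rho$ for all small $\varepsilon\ne0$; compare \cite{Flanders}.
\end{itemize}

We now associate two bundles with $\Sigma$. By observability, the pencil $\left[\begin{smallmatrix}sI-A\\ C\end{smallmatrix}\right]$ defines a map $\gO(-1)^n\to\gO^{n+p}$ that is injective at every point. Its cokernel $\gQ$ is a bundle, and $H^0(\gQ)=\real^n\oplus\real^p$. By reachability, the map $\pi$ that sends $(u,y)$ to the class of $(Bu,y)$ is onto $\gQ$. This gives an exact sequence
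\begin{equation}\label{eq:seq}
0\longrightarrow\gP\longrightarrow\gO^{m+p}\stackrel{\pi}{\longrightarrow}\gQ\longrightarrow0,
\end{equation}
whose class we denote by $e\in\Ext(\gQ,\gP)$. The fibre of $\gP$ at a finite point $\lambda$ is $\{(u,Cx)\mid(\lambda I-A)x=Bu\}$, and its fibre at infinity is $\real^m\oplus0$. By \cite{MH},
\[
\gP\cong\bigoplus_{j=1}^m\gO(-\mu_j),\qquad \gQ\cong\bigoplus_{j=1}^p\gO(\nu_j).
\]
A map $\sigma:\gO^r\to\gQ$, or a section when $r=1$, is called \emph{static} if it is the composition of a constant matrix with $\pi$. By (F2), this means that $e\sigma=0$. Since $\Ext(\gO,\gO)=0$, we also have
\begin{equation}\label{eq:onto}
e\,\Hom(\gO^r,\gQ)=\Ext(\gO^r,\gP).
\end{equation}

\section{Eigenstructure assignment preliminaries}

We first recall Rosenbrock's theorem in the form in which it will be used.

\begin{lemma}\label{lem:ros}
Let $c_1\ge\dots\ge c_k\ge0$ be integers. There exist $g_1,\dots,g_k\in\gT$ such that the vectors $s^ig_j$, $0\le i<c_j$, are linearly independent if and only if
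\begin{equation}\label{eq:maj}
\sum_{j=1}^ic_j\le\sum_{j=1}^id_j,\qquad i=1,\dots,k.
\end{equation}
If in addition $d_{k+1}=0$, the $g_j$ can be chosen to generate $\gT$.
\end{lemma}

\begin{IEEEproof}
A submodule of $\gT$ with $i$ generators has dimension at most $d_1+\dots+d_i$, which gives the necessity. For the sufficiency we may assume that $d_{k+1}=0$. As long as (\ref{eq:maj}) is strict for $i=k$, adding one to the first of the smallest $c_j$ preserves (\ref{eq:maj}). We may therefore assume equality for $i=k$. By \cite[Ch.~5]{Rosenbrock}, a state feedback then assigns $\varphi$ to the Brunovsk\'y pair with indices $c_j$. Under the closed-loop matrix, the input vectors of this pair generate chains of lengths $c_j$ that form a basis.
\end{IEEEproof}

The next lemma turns the design of a compensator into a factorization of the class $e$.

\begin{lemma}\label{lem:fact}
If $e=\beta\alpha$ for some surjective $\alpha:\gQ\to\gT$ and some $\beta\in\Ext(\gT,\gP)$, then $\varphi$ is assignable.
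\end{lemma}

\begin{IEEEproof}
Let $\gK=\ker\alpha=\bigoplus_{j=1}^p\gO(-\kappa_j)$. The class $e$ vanishes on $\gK$, so that the inclusion $\gK\to\gQ$ lifts to $\gO^{m+p}$. The lift is a polynomial matrix $\left[\begin{smallmatrix}N(s)\\ D(s)\end{smallmatrix}\right]$ with column degrees at most $\kappa_j$. The inclusion is an isomorphism at infinity, where the fibre of $\gP$ is $\real^m\oplus0$. Hence $D(s)$ is column reduced with column degrees $\kappa_j$, and $ND^{-1}$ is proper.

Let $(A_c,B_c,C_c,D_c)$ be the controller-form realization of this fraction \cite[Sec.~6.4]{Kailath}. It is reachable. As $(x_c,y)$ ranges over the polynomial solutions of $(sI-A_c)x_c=B_cy$, the pair $(C_cx_c+D_cy,\,y)$ ranges over the vectors $(Nv,Dv)$ with $v\in\real[s]^p$. Eliminating $y$ shows that $sI-\hat A$ has the same cokernel over $\real[s]$ as the map
\[
(x,x_c,y)\mapsto\bigl((sI-A)x-B(C_cx_c+D_cy),\ Cx-y,\ (sI-A_c)x_c-B_cy\bigr).
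\]
The third component is surjective. The cokernel is thus that of the first two components restricted to the kernel of the third, that is, of
\[
(x,v)\mapsto\bigl((sI-A)x-BNv,\ Cx-Dv\bigr).
\]
By the definition of $\gQ$ and $\pi$, this cokernel is $\gQ/\gK\cong\gT$.
\end{IEEEproof}

Moore's eigenvectors enter as follows. A map $w:\gO(-\mu)\to\gP$ is a polynomial vector of degree at most $\mu$ with $\pi w=0$. For $\lambda\in\real$, the image under $\pi$ of the constant vector $w(\lambda)$ is a static section that vanishes at $s=\lambda$. We can therefore define
\begin{equation}\label{eq:xi}
\xi_{w,\lambda}=\frac{\pi\,w(\lambda)}{s-\lambda}=\pi\,\frac{w(\lambda)-w(s)}{s-\lambda}\ \in H^0(\gQ).
\end{equation}
The second expression shows that $\xi_{w,\lambda}$ depends polynomially on $\lambda$.

\begin{lemma}\label{lem:xi}
The sections (\ref{eq:xi}) have the following properties:
\begin{enumerate}
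\item $e\,\xi_{w,\lambda}\in w\,\Ext(\gO,\gO(-\mu))$;
\item for every infinite set $\Lambda\subseteq\real$, the space $H^0(\gQ)$ is spanned by the static sections together with the sections $\xi_{w,\lambda}$, where $w$ is arbitrary and $\lambda\in\Lambda$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The two expressions in (\ref{eq:xi}) lift $\xi_{w,\lambda}$ to $\gO^{m+p}$ away from $\lambda$ and away from infinity, respectively. The class $e\,\xi_{w,\lambda}$ is represented by the difference $w(s)/(s-\lambda)$ of these lifts. This cocycle is the image under $w$ of a cocycle of $\gO(-\mu)$, which proves the first point.

Let $(\lambda I-A)x=Bu$. All the degrees of $\gP$ are at least $-\mu$, so that $w(\lambda)=(u,Cx)$ for some $w$. In $\gQ$ we have $(Bu,Cx)=((\lambda-s)x,0)$, and hence $\xi_{w,\lambda}=-(x,0)$. By \cite[Thm.~2]{PFN}, the vectors $x$ obtained from $h$ distinct values of $\lambda$ span a space of dimension $\rank[\,B\ AB\ \cdots\ A^{h-1}B\,]$, which is $n$ for $h\ge\mu$. The sections $(0,y)$ are static, and the second point follows.
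\end{IEEEproof}

\section{Main results}

Dividing $\gQ$ by $p-k$ static sections corresponds to applying a static output feedback and retaining $k$ combinations of the outputs. The degrees of the quotient are the observability indices of the reduced plant. Three questions have to be settled:
\begin{itemize}
\item how unbalanced can the quotient be for a generic choice of the static sections?
\item how many of the families (\ref{eq:xi}) are needed to remove the imbalance?
\item can a compensator exploit these families without additional states beyond those counted in (\ref{eq:total})?
\end{itemize}

The second question rests on the following lemma. Its point is that the number of families is bounded by the ranks of the bundles, however large their degrees are.

\begin{lemma}\label{lem:greedy}
Let $\gY$ and $\gZ$ be nonzero bundles with non-negative degrees. For $\omega$ in an index set and $\lambda\in\real$, let $L_{\omega,\lambda}$ be a bilinear form on $H^0(\gY)\times H^0(\gZ)$ that depends polynomially on $\lambda$. Assume that:
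\begin{enumerate}
\item $L_{\omega,\lambda}(\psi,\chi)=0$ whenever $\psi(\lambda)=0$ or $\chi(\lambda)=0$;
\item for all nonzero $\psi$ and $\chi$ there exist $\omega$ and $\lambda$ with $L_{\omega,\lambda}(\psi,\chi)\ne0$.
\end{enumerate}
Then some linear combination of the $L_{\omega,\lambda}$, involving at most $\rank\gY+\rank\gZ-1$ distinct indices $\omega$, has full rank.
\end{lemma}

\begin{IEEEproof}
Call $\omega$ \emph{active} if $L_{\omega,\lambda}\ne0$ for some $\lambda$, and hence for all but finitely many $\lambda$. Active indices exist by the second assumption. We prove by induction on $\dim H^0(\gY)$ that, for any active $\omega$, there is a combination of full rank that involves $\omega$ and at most $\rank\gY+\rank\gZ-2$ other indices.

Choose $\lambda$ with $L=L_{\omega,\lambda}\ne0$. Both bundles are generated by their sections, so that, by the first assumption, $L$ is induced by a bilinear form on the fibres at $\lambda$. The left kernel of $L$ thus consists of the sections whose value at $\lambda$ lies in a certain subspace. These are the global sections of a subsheaf of $\gY$. Discarding its summands of negative degree, we can write the left kernel as $H^0(\gY_1)$, where $\gY_1\subset\gY$ has non-negative degrees. In the same way, the right kernel is $H^0(\gZ_1)$. If either kernel is zero, $L$ has full rank.

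Otherwise, the restrictions of the forms to $H^0(\gY_1)\times H^0(\gZ_1)$ satisfy both assumptions, and $\dim H^0(\gY_1)<\dim H^0(\gY)$. There are two cases.
\begin{itemize}
\item If $\gY_1$ and $\gZ_1$ have the same ranks as $\gY$ and $\gZ$, their sections span the fibres of $\gY$ and $\gZ$ at all but finitely many points. Hence $\omega$ remains active, and we apply the inductive hypothesis with $\omega$.
\item If the sum of the ranks has decreased, we apply the inductive hypothesis with any index that is active for the restricted forms.
\end{itemize}
In both cases we obtain a combination $L'$ that involves at most $\rank\gY+\rank\gZ-2$ indices other than $\omega$, and whose restriction to the two kernels has full rank. By (F4), $L+\varepsilon L'$ has full rank for small $\varepsilon\neq0$.
\end{IEEEproof}

We now fix $1\le k<p$ and let $r=p-k$. Observability indices that are too large to take part in the balancing must be set aside. Let $\ell\in\{0,\dots,k-1\}$ be the least integer such that
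\[
\nu_{\ell+1}\le\bar\nu,\qquad\text{where}\quad\bar\nu=\frac{\nu_{\ell+1}+\dots+\nu_p}{k-\ell}.
\]
The inequality holds for $\ell=k-1$, so that $\ell$ exists. Its minimality gives $\nu_j>\bar\nu$ for $j\le\ell$. We write $\gQ=\gQ''\oplus\gQ'$, where $\gQ''$ consists of the first $\ell$ summands.

We call $\sigma:\gO^r\to\gQ$ \emph{regular} if its component in $\gQ'$ is injective at every point. The cokernel of that component is then a bundle $\gG_\sigma$ of rank $k-\ell$, whose degrees are positive and have mean $\bar\nu$. A generic static map is regular, because the static sections generate $\gQ'$ and the failure of injectivity at a given point has codimension $k-\ell+1\ge2$.

For an integer $a>\bar\nu$, the component of $\sigma$ in $\gQ'$ induces a map
\[
M_a(\sigma):\ \Ext(\gO(a),\gO^r)=(\Pi_{a-2}^*)^r\longrightarrow\Ext(\gO(a),\gQ')=\Hom(\gQ',\gO(a-2))^*,
\]
which depends linearly on $\sigma$. Let $\sigma$ be regular, and define
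\[
Y_a=\Hom(\gO(a),\gG_\sigma),\qquad Z_a=\Hom(\gG_\sigma,\gO(a-2)).
\]
Since $\Hom(\gO(a),\gQ')=0$, the connecting map $\psi\mapsto(\eta_1(\psi),\dots,\eta_r(\psi))$ identifies $Y_a$ with $\ker M_a(\sigma)$. The kernel of the transpose of $M_a(\sigma)$ is $Z_a$. Consequently, $M_a(\sigma)$ has full rank if and only if the degrees of $\gG_\sigma$ are all at most $a-1$, or all at least $a-1$. If $\tilde\sigma$ is another map, with columns $\tilde\sigma_i$, the form induced by $M_a(\tilde\sigma)$ on $Y_a\times Z_a$ is
\begin{equation}\label{eq:form}
(\psi,\chi)\mapsto\sum_{i=1}^r\langle\eta_i(\psi),\chi\tilde\sigma_i\rangle .
\end{equation}
Here $\chi$ acts on sections of $\gQ$ through the projections $\gQ\to\gQ'\to\gG_\sigma$.

Choose a regular static map $\sigma_0$ that maximizes, among the static maps, the rank of $M_a$ for every $a$ with $\bar\nu<a\le n$. A generic static map has this property. From now on, $\gG$, $Y_a$, $Z_a$ and $\eta_i$ refer to $\sigma_0$. By (F4), and since $Y_a=0$ for $a>n$,
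\begin{equation}\label{eq:vanish}
\langle\eta_i(\psi),\chi v\rangle=0
\end{equation}
for all $i$, all $a>\bar\nu$, all $\psi\in Y_a$ and $\chi\in Z_a$, and all static sections $v$. This identity answers the first question.

\begin{lemma}\label{lem:static}
If $b$ is the least degree of $\gG$, then every degree of $\gG$ is at most $\min\{2b,\,b+\mu\}$.
\end{lemma}

\begin{IEEEproof}
Let $a$ be the largest degree. We may assume that $a\ge b+2$, and then $a>\bar\nu$ and $Y_a\ne0$. Let $S\subseteq\Pi_b$ be the image of the static sections under the projection of $\gG$ onto a summand $\gO(b)$. By (\ref{eq:vanish}), a nonzero functional annihilates $\Pi_{a-b-2}\,S$, so that
\[
\Pi_{a-b-2}\,S\ne\Pi_{a-2}.
\]
The forms in $S$ have no common zero. Hence (F3) gives $a-2<2b-1$, that is, $a\le2b$.

For $j\ge\mu-1$, the maps
\[
\Pi_j^{m+p}\longrightarrow H^0(\gQ(j))\longrightarrow H^0(\gG(j))\longrightarrow\Pi_{b+j}
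\]
are surjective, because $\Ext(\gO(-j),\gP)=0$ and $\Ext(\gO(-j),\gO^r)=0$. Thus $\Pi_jS=\Pi_{b+j}$. It follows that $a-b-2<\mu-1$, that is, $a\le b+\mu$.
\end{IEEEproof}

The next theorem answers the second question.

\begin{theorem}\label{th:bal}
Let $t=k-\ell-1$ and $\gU=\gO(-\mu)^t$. There exist a regular map $\sigma:\gO^r\to\gQ$ and a map $W:\gU\to\gP$ such that $\gG_\sigma$ is balanced and
\begin{equation}\label{eq:adm}
e\sigma\in W\,\Ext(\gO^r,\gU).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Call $\sigma$ \emph{admissible} if (\ref{eq:adm}) holds for some $W$. We first show that, for each integer $a>\bar\nu$, the map $M_a(\sigma)$ has full rank for some admissible $\sigma$. If $Y_a=0$ or $Z_a=0$, we take $\sigma=\sigma_0$. Assume then that both spaces are nonzero.

Let $\gY$ and $\gZ$ be the sums of the summands of non-negative degree in $\gG(-a)$ and in $\gG^*(a-2)$, respectively. Then $H^0(\gY)=Y_a$ and $H^0(\gZ)=Z_a$. No summand of $\gG$ contributes to both, so that $\rank\gY+\rank\gZ\le t+1$. For $\omega=(w,i)$, with $w:\gO(-\mu)\to\gP$ and $1\le i\le r$, define
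\[
L_{\omega,\lambda}(\psi,\chi)=\langle\eta_i(\psi),\chi\,\xi_{w,\lambda}\rangle .
\]
We verify the two assumptions of Lemma~\ref{lem:greedy}.

For the first one, let $v$ be the static section $\pi\,w(\lambda)$, so that $(s-\lambda)\xi_{w,\lambda}=v$. If $\chi(\lambda)=0$, we write $\chi=(s-\lambda)\chi_1$ and regard $\chi_1$ as an element of $Z_a$. Then $L_{\omega,\lambda}(\psi,\chi)=\langle\eta_i(\psi),\chi_1v\rangle$, which vanishes by (\ref{eq:vanish}). If $\psi(\lambda)=0$, we write $\psi=(s-\lambda)\psi_1$ with $\psi_1\in Y_{a+1}$ and regard $\chi$ as an element of $Z_{a+1}$. By (F1) and (\ref{eq:vanish}),
\[
L_{\omega,\lambda}(\psi,\chi)=\langle\eta_i(\psi_1),(s-\lambda)\chi\,\xi_{w,\lambda}\rangle=\langle\eta_i(\psi_1),\chi v\rangle=0 .
\]

For the second one, suppose that $\chi\ne0$ and that $L_{\omega,\lambda}(\psi,\chi)=0$ for all $\omega$ and $\lambda$. Write $\chi=\theta\chi_0$, where $\chi_0:\gG\to\gO(c)$ is surjective and $0\ne\theta\in\Pi_{a-2-c}$. Take any $\theta'\in\Pi_{a-2-c}$. Whenever $\theta(\lambda)\ne0$, the value of $\theta'\chi_0$ at $\lambda$ is a multiple of $\chi(\lambda)$, and the first assumption gives $L_{\omega,\lambda}(\psi,\theta'\chi_0)=0$. By (\ref{eq:vanish}) and the second point of Lemma~\ref{lem:xi}, each $\eta_i(\psi)$ therefore annihilates $\theta'\chi_0H^0(\gQ)$. Since $H^0(\gQ)$ maps onto $H^0(\gG)$, each $\eta_i(\psi)$ annihilates
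\[
\Pi_{a-2-c}\;\chi_0H^0(\gG).
\]
The components of $\chi_0$ are forms of degree at most $c-b$ with no common zero, and $\chi_0H^0(\gG)$ is the part of degree $c$ of the ideal that they generate. Since $Y_a\neq 0$, Lemma~\ref{lem:static} gives $c<a\le2b$, so that $c\ge2(c-b)-1$. By (F3), $\chi_0H^0(\gG)=\Pi_c$. Thus every $\eta_i(\psi)$ vanishes on $\Pi_{a-2}$, and $\psi=0$, as required.

Lemma~\ref{lem:greedy} now provides a combination of full rank that involves at most $t$ maps $w$. This combination is the form (\ref{eq:form}) for a map $\tilde\sigma$ whose columns are linear combinations of the corresponding sections $\xi_{w,\lambda}$. By (F4), $M_a(\sigma_0+\varepsilon\tilde\sigma)$ has full rank for small $\varepsilon\ne0$. By the first point of Lemma~\ref{lem:xi}, $\sigma_0+\varepsilon\tilde\sigma$ is admissible, with those maps $w$ as columns of $W$.

It remains to treat two values of $a$ at the same time. By (\ref{eq:onto}), the map $\sigma\mapsto e\sigma$ has a linear right inverse $R$. The admissible maps are exactly the values of the polynomial map
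\[
(\sigma_1,W,\kappa)\mapsto\sigma_1+R(W\kappa),
\]
where $\sigma_1$ is static, $W\in\Hom(\gU,\gP)$ and $\kappa\in\Ext(\gO^r,\gU)$. In this vector space of parameters, regularity and the full rank of each $M_a$ define nonempty Zariski open sets. Hence there is a regular admissible $\sigma$ for which $M_a(\sigma)$ has full rank both for $a=\lfloor\bar\nu\rfloor+1$ and for $a=\lceil\bar\nu\rceil+1$. Since the degrees of $\gG_\sigma$ have mean $\bar\nu$, they all lie between $\lfloor\bar\nu\rfloor$ and $\lceil\bar\nu\rceil$.
\end{IEEEproof}

We can now state the main result. The last part of its proof answers the third question.

\begin{theorem}\label{th:main}
Let $\Sigma$ be any real, minimal, strictly proper plant with $\rank C=p$, and let $\varphi$ be any list. Suppose that, for some $k\in\{1,\dots,p\}$,
\[
\sum_{j=1}^id_j\ge\sum_{j=1}^i(\nu_j+\mu-1)\quad(i<k),\qquad\quad\sum_{j=1}^kd_j\ge n+k(\mu-1)+\tau .
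\]
Here $\tau=0$ if $k=p$ or if $d_j-d_{j+1}\ge\mu$ for all $j<k$, and $\tau=k-1$ otherwise. Then $\varphi$ is assigned by a real compensator of order $\sum_jd_j-n$.
\end{theorem}

\begin{IEEEproof}
The polynomials $\varphi_j$ with $j>k$ can be appended to the compensator as a decoupled autonomous block. We thus assume that $d_{k+1}=0$. The proof has three steps.

\emph{Step 1: a quotient of rank $k$.} We choose $t\ge0$, $\gU=\gO(-\mu)^t$, and maps $\sigma:\gO^r\to\gQ$ and $W:\gU\to\gP$ that satisfy (\ref{eq:adm}), where $r=p-k$. The cokernel $\gF$ of $\sigma$ will be a bundle with positive degrees $\delta_1\ge\dots\ge\delta_k$ of sum $n$. When $k<p$, the map $\sigma$ will be regular, so that there is an exact sequence
\begin{equation}\label{eq:F}
0\longrightarrow\gQ''\longrightarrow\gF\longrightarrow\gG_\sigma\longrightarrow0 .
\end{equation}
We distinguish three cases.
\begin{itemize}
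\item[(a)] If $k=p$, we take $t=0$ and $\gF=\gQ$.
\item[(b)] If $k<p$ and $d_j-d_{j+1}\ge\mu$ for all $j<k$, we take $t=0$ and $\sigma=\sigma_0$. By (\ref{eq:F}), no degree of $\gF$ is less than $b$. By Lemma~\ref{lem:static}, $\Hom(\gO(a),\gF)=\Hom(\gO(a),\gQ'')$ for all $a>b+\mu$. Hence, for some $\ell'\le\ell$, we have $\delta_j=\nu_j$ for $j\le\ell'$, and $b\le\delta_j\le b+\mu$ for $j>\ell'$.
\item[(c)] Otherwise, we take $t$, $\sigma$ and $W$ from Theorem~\ref{th:bal}. Since $\gG_\sigma$ is balanced and $\nu_j>\bar\nu$ for $j\le\ell$, we have $\Ext(\gG_\sigma,\gQ'')=0$ and $\Ext(\gG_\sigma,\gG_\sigma)=0$. Therefore
\begin{equation}\label{eq:split}
\gF\cong\gQ''\oplus\gG_\sigma,\qquad\Ext(\gG_\sigma,\gF)=0 .
\end{equation}
\end{itemize}
In all three cases, $t\le\tau$.

\emph{Step 2: a surjection of $\gF$ onto $\gT$.} Let $c_j=\delta_j+\mu-1$ for $j\le k-t$, and $c_j=\delta_j+\mu$ for $j>k-t$. We claim that the non-increasing rearrangement $c'$ of $c$ satisfies (\ref{eq:maj}). The inequality for $i=k$ follows from $t\le\tau$. In case (a), the other inequalities are assumptions of the theorem.

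In the remaining cases there is $\ell'<k$ such that $c'_j=\nu_j+\mu-1$ for $j\le\ell'$, while the other entries of $c'$ differ by at most $\mu$ in case (b) and by at most one in case (c). Indeed, in case (c), $c_j\in\{\lceil\bar\nu\rceil+\mu-1,\lceil\bar\nu\rceil+\mu\}$ for $j>\ell$, and $c_j\ge\lceil\bar\nu\rceil+\mu-1$ for $j\le\ell$. Thus (\ref{eq:maj}) holds for $i\le\ell'$. If it failed for some $i>\ell'$, we would have $d_j<c'_j$ for some $j$ with $\ell'<j\le i$. For every $j'$ with $i<j'\le k$, this would give
\[
d_{j'}\le d_j-\mu<c'_{j'}\quad\text{in case (b)},\qquad d_{j'}\le c'_j-1\le c'_{j'}\quad\text{in case (c)}.
\]
Then (\ref{eq:maj}) would fail for $i=k$ as well. The claim is proved.

Lemma~\ref{lem:ros} provides generators $g_j$ of $\gT$ with independent chains of lengths $c_j$. They define a surjection $\alpha:\gF\to\gT$, given on the affine line by $(f_1,\dots,f_k)\mapsto\sum_jf_jg_j$. Let $\gE=\ker\alpha$, and let $\zeta\in\Ext(\gT,\gE)$ be the class of $0\to\gE\to\gF\to\gT\to0$.

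The space $\Hom(\gO(-i),\gE)$ is the kernel of $\alpha$ on $\bigoplus_j\Pi_{\delta_j+i}$. By the independence of the chains, it is zero for $i=\mu-2$ and has dimension at most $k-t$ for $i=\mu-1$. Hence all the degrees of $\gE$ are at most $1-\mu$, and at least $t$ of them are at most $-\mu$. It follows that
\begin{equation}\label{eq:EP}
\Ext(\gE,\gP)=0,
\end{equation}
and that there is a map $\rho:\gE\to\gU$ with torsion cokernel.

\emph{Step 3: factorization of $e$.} Let $\gamma_0:\gQ\to\gF$ be the quotient map, and set
\[
\beta_0=W\rho\,\zeta\in\Ext(\gT,\gP),\qquad\Omega=W\,\Ext(\gO^r,\gU).
\]
Since $\zeta\alpha=0$, we have $\beta_0\alpha=0$. Moreover,
\begin{align}
\{\beta_1\alpha\gamma_0\mid\beta_1\in\Ext(\gT,\gP)\}&=\{e'\in\Ext(\gQ,\gP)\mid e'\sigma=0\},\label{eq:im1}\\
\{\beta_0\alpha_1\sigma\mid\alpha_1\in\Hom(\gQ,\gT)\}&=\Omega .\label{eq:im2}
\end{align}
Indeed, by (\ref{eq:EP}), the products $\beta_1\alpha$ fill $\Ext(\gF,\gP)$, which gives (\ref{eq:im1}). Equality (\ref{eq:im2}) holds because the three maps
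\[
\Hom(\gQ,\gT)\longrightarrow\Hom(\gO^r,\gT)\longrightarrow\Ext(\gO^r,\gE)\longrightarrow\Ext(\gO^r,\gU)
\]
induced by $\sigma$, $\zeta$ and $\rho$ are surjective. The respective reasons are that $\Ext(\gF,\gT)=0$, that $\Ext(\gO^r,\gF)=0$, and that $\coker\rho$ is torsion.

In cases (a) and (b) we have $e\sigma=0$, and (\ref{eq:im1}) together with Lemma~\ref{lem:fact} concludes the proof.

In case (c), consider the polynomial map
\[
\Psi_\varepsilon(\gamma,\alpha_1,\beta_1)=\beta_1\alpha\gamma+\beta_0\alpha_1+\varepsilon\,\beta_1\alpha_1
\]
from $\Hom(\gQ,\gF)\times\Hom(\gQ,\gT)\times\Ext(\gT,\gP)$ to $\Ext(\gQ,\gP)$. Since $\beta_0\alpha=0$, for $\varepsilon\ne0$ we have
\begin{equation}\label{eq:prod}
\Psi_\varepsilon(\gamma,\alpha_1,\beta_1)=(\varepsilon^{-1}\beta_0+\beta_1)(\alpha\gamma+\varepsilon\alpha_1).
\end{equation}
By (\ref{eq:adm}) and (\ref{eq:im2}), there is $\bar\alpha_1$ with $(e-\beta_0\bar\alpha_1)\sigma=0$. By (\ref{eq:im1}), there is then $\bar\beta_1$ with
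\begin{equation}\label{eq:base}
\Psi_0(\gamma_0,\bar\alpha_1,\bar\beta_1)=\bar\beta_1\alpha\gamma_0+\beta_0\bar\alpha_1=e .
\end{equation}
We show that the differential of $\Psi_0$ at this point,
\[
(\dot\gamma,\dot\alpha_1,\dot\beta_1)\mapsto\dot\beta_1\alpha\gamma_0+\beta_0\dot\alpha_1+\bar\beta_1\alpha\dot\gamma,
\]
is surjective. By (\ref{eq:im1}), it suffices to prove that the differential, followed by multiplication by $\sigma$, is onto $\Ext(\gO^r,\gP)$. By (\ref{eq:im2}), the terms $\beta_0\dot\alpha_1\sigma$ fill $\Omega$. By (\ref{eq:split}), every map $\gO^r\to\gF$ extends to $\gQ'$, and is therefore of the form $\dot\gamma\sigma$. In particular, for any $\tilde\sigma:\gO^r\to\gQ$ we can choose $\dot\gamma$ with $\dot\gamma\sigma=\gamma_0\tilde\sigma$. Then (\ref{eq:base}) gives
\[
\bar\beta_1\alpha\dot\gamma\sigma=e\tilde\sigma-\beta_0\bar\alpha_1\tilde\sigma\ \in\ e\tilde\sigma+\Omega .
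\]
By (\ref{eq:onto}), the classes $e\tilde\sigma$ fill $\Ext(\gO^r,\gP)$. The differential is thus surjective.

By the implicit function theorem, for every small real $\varepsilon$ the equation $\Psi_\varepsilon=e$ has a real solution, which tends to $(\gamma_0,\bar\alpha_1,\bar\beta_1)$ as $\varepsilon\to0$. For small $\varepsilon\ne0$, the map $\alpha\gamma+\varepsilon\alpha_1$ is close to $\alpha\gamma_0$ and hence surjective. By (\ref{eq:prod}) and Lemma~\ref{lem:fact}, $\varphi$ is assignable.
\end{IEEEproof}

Transposing the plant gives the dual theorem, in which the controllability and observability indices exchange roles. Both are existence results, and give no bound on the gain of the compensator.

\section{Optimality}

Under output feedback there are bad choices of the eigenvalues. If the transfer matrix vanishes at $\lambda$, every closed-loop eigenvector at $\lambda$ uses up one state of the compensator. We construct plants with $\mu-1$ such blocking zeros, and show that they force the conditions of Theorem~\ref{th:main} with $\tau=0$.

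\begin{theorem}\label{th:nec}
Let $1\le\mu\le\nu_p\le\dots\le\nu_1$, and let $\varphi$ be a list whose roots are real. There is a real minimal plant, with controllability index $\mu$ and observability indices $\nu_1,\dots,\nu_p$, for which $\varphi$ is assignable only if
\begin{equation}\label{eq:nec}
\sum_{j=1}^i(d_j-\mu+1)_+\ge\sum_{j=1}^i\nu_j,\qquad i=1,\dots,p .
\end{equation}
One plant serves for all the lists whose roots are zero. Moreover, if $k$ is the number of indices $j\le p$ with $d_j\ge\mu$, then (\ref{eq:nec}) implies that $k\ge1$, that (\ref{eq:RH}) holds for $i<k$, and that (\ref{eq:total}) holds with $\tau=0$.
\end{theorem}

\begin{IEEEproof}
Number the roots of $\varphi_1$, with multiplicity, so that $\varphi_j=\prod_{i\le d_j}(s-\lambda_i)$ for all $j$. Set $\lambda_i=0$ for $i>d_1$, and let $g=\prod_{i\le\mu-1}(s-\lambda_i)$. Then $\deg\gcd(g,\varphi_j)=\min\{d_j,\mu-1\}$. If all the roots are zero, $g=s^{\mu-1}$ does not depend on $\varphi$.

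Choose real monic polynomials $a_j$ of degree $\nu_j$ that are coprime with $g$. The plant is the direct sum of $p$ blocks. Block $j$ has state space $\real[s]/(a_j)\cong\Pi_{\nu_j-1}$, on which $A$ is multiplication by $s$. Its output is the coefficient of $s^{\nu_j-1}$, and its input vectors are $g,sg,\dots,s^{\nu_j-\mu}g$. The block has observability index $\nu_j$. Since $g$ is invertible modulo $a_j$, its reachable subspace in $i\ge1$ steps has dimension $\min\{\nu_j,\nu_j-\mu+i\}$, so that its controllability index is $\mu$. The nonzero entries of the transfer matrix $G(s)$ are the functions $s^ig/a_j$.

Suppose that a compensator assigns $\varphi$, and let $\gN=\ker g(\hat A)$. Let $X$ consist of the first $n$ rows of a basis matrix of $\gN$, and let $J$ represent the restriction of $\hat A$ to $\gN$ in this basis. Then $g(J)=0$, and $XJ-AX=BU$ for some matrix $U$. It follows that
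\[
CX(sI-J)^{-1}=C(sI-A)^{-1}X+G(s)\,U(sI-J)^{-1}.
\]
The right-hand side has no pole at a root of $g$, because $g(s)(sI-J)^{-1}$ is polynomial. The left-hand side is strictly proper and has no other poles. Hence $CX=0$.

Consequently, $\hat A$ acts as $A$ on $\gN\cap(\real^n\oplus0)$ and leaves this subspace invariant. Since $g(A)$ is invertible, the subspace is zero. Thus $\real^n\oplus0$ embeds in the quotient $\real^{n+q}/\gN$. The map induced by $\hat A$ on this quotient has invariant polynomials $\varphi_j/\gcd(g,\varphi_j)$, of degrees $(d_j-\mu+1)_+$.

In block $j$, the output vanishes on $1,s,\dots,s^{\nu_j-2}$. The vectors $1,s,\dots,s^{\nu_j-1}$ therefore form a chain for $\hat A$ as well as for $A$. The quotient thus contains independent chains of lengths $\nu_1,\dots,\nu_p$, and Lemma~\ref{lem:ros} gives (\ref{eq:nec}). The last statement follows by reading (\ref{eq:nec}) for $i=1$, for $i<k$ and for $i=p$.
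\end{IEEEproof}

Theorems~\ref{th:main} and~\ref{th:nec} together give an exact criterion when the degrees are separated.

\begin{corollary}
Let $\mu\le\nu_p$, and let $\varphi$ be a list with real roots such that $d_j-d_{j+1}\ge\mu$ whenever $d_{j+1}\ge\mu$. Then $\varphi$ is assignable for every real, minimal, strictly proper plant with controllability index $\mu$ and observability indices $\nu_1,\dots,\nu_p$ if and only if (\ref{eq:nec}) holds.
\end{corollary}

\begin{remark}
The term $\tau$ cannot be dropped in general. Consider three decoupled double integrators, $\mathcal{D}x_1=x_2$, $\mathcal{D}x_2=u$, $y=x_1\in\real^3$, for which $n=6$ and all the indices equal $2$. Let $\varphi_1=\varphi_2=f$, with $f=(s+1)(s+2)(s+3)(s+4)$, and $\varphi_3=1$. This list satisfies (\ref{eq:nec}), and misses the hypothesis of Theorem~\ref{th:main} for $k=2$ by one unit.

Suppose that it were assigned. For a polynomial $\theta$, let $H(\theta)$ be the block of $\theta(\hat A)$ in the rows of $x_1$ and the columns of $x_2$. For every compensator, $H(1)=0$, $H(s)=I$ and $H(s^2)=0$. The eigenspaces of $\hat A$ have dimension two, so that the four $3\times3$ matrices $H(f/(s+i))$ are singular. They equal $H(s^3)+cI$ with $c=26,19,14,11$. This is impossible, since $H(s^3)$ has at most three eigenvalues.

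We have not determined the least admissible $\tau\in\{0,\dots,k-1\}$ for each sequence of degrees.
\end{remark}

Finally, we return to the number of distinct closed-loop eigenvalues and to deadbeat control.

\begin{corollary}
Let $h\ge\mu+\nu_1$, and let $f$ be a monic polynomial of degree $h$ with real roots. For every real, minimal, strictly proper plant with these indices there is a real compensator of order
\[
\mu\left\lceil\frac{n}{h-\mu}\right\rceil-1
\]
such that $f(\hat A)=0$. In particular, $\hat A$ can be made diagonalizable with spectrum contained in any set of $h$ real numbers, or it can be made to satisfy $\hat A^h=0$. If $\mu\le\nu_p$, there is a plant with controllability index $\mu$ and observability indices $\nu_1,\dots,\nu_p$ for which $\hat A^h=0$ requires order at least
\[
(\mu-1)\left\lceil\frac{n}{h-\mu+1}\right\rceil .
\]
\end{corollary}

\begin{IEEEproof}
Let $k=\lceil n/(h-\mu)\rceil$. Since $n\le p\nu_1$, we have $k\le p$. The integer $d_k=n+k\mu-1-(k-1)h$ lies between $\mu$ and $h-1$. Take $\varphi_1=\dots=\varphi_{k-1}=f$, let $\varphi_k$ be a divisor of $f$ of degree $d_k$, and let $\varphi_{k+1}=1$. Theorem~\ref{th:main} assigns this list with a compensator of order $k\mu-1$.

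For the lower bound, take the plant of Theorem~\ref{th:nec} that serves for the lists with zero roots. If $\hat A^h=0$, all the degrees $d_j$ are at most $h$. By (\ref{eq:nec}) with $i=p$, the number $k'$ of indices $j\le p$ with $d_j\ge\mu$ satisfies $k'(h-\mu+1)\ge n$. The same inequality shows that the order $\sum_jd_j-n$ is at least $k'(\mu-1)$.
\end{IEEEproof}

If $f$ is real but has non-real roots, one more state suffices, because $f$ has a real divisor of degree $d_k$ or $d_k+1$. To illustrate the two bounds, consider deadbeat control in $110$ steps for plants with $1000$ states, $100$ inputs, $100$ outputs and all indices equal to $10$. The Rosenbrock--Hayton theorem provides a compensator of order $900$. The corollary provides one of order $99$ for every such plant, and shows that some of them need order at least $90$.

\end{document}
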